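\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Limits of Free Privacy: Over-the-Air Estimation with Correlated Binary Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean estimation from $n$ users who hold i.i.d.\ vectors in $\{0,1\}^d$. If the coordinates are independent, uncoded transmission over a Gaussian multiple-access channel is known to leak at most $d/n$ nats per user at no cost in accuracy. We determine how much of this guarantee any scheme can keep when the distribution on $\{0,1\}^d$ is arbitrary. Suppose that the worst-case mean squared error over this model is at most $1+\gamma$ times the minimax value, and let $\Lambda=\log(3+\frac{\min\{n,d\}}{1+\gamma n})$. We prove that every such scheme, even one run by a trusted curator, leaks at least $\frac{d}{2n}(\Lambda-O(\log\Lambda))$ nats of mutual information about some user under some distribution. Uncoded transmission leaks at most $\frac{d}{2n}(\Lambda+O(\log\Lambda))$ under every distribution, provided the power suffices for the required accuracy. The leading constant is therefore exact as $\Lambda\to\infty$. In particular, at a fixed signal-to-noise ratio and as $n\to\infty$, asymptotically minimax error and $O(d/n)$ leakage can be achieved together if and only if $d=o(n)$.
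\end{abstract}

\section{Introduction}
Many distributed inference tasks only require an average of the users' data. A wireless channel forms this average by itself when all users transmit at once, so the processor never sees an individual message. It is then natural to hope that the users hide one another, and that no accuracy has to be given up for privacy.

Lee, Barnes and \"Ozg\"ur \cite{lee} studied the minimax error of such over-the-air schemes on the Gaussian multiple-access channel (MAC). Zhan \cite{zhan} measured their privacy by the mutual information between the channel output and one user's sample. For the $d$-dimensional product Bernoulli model with $n$ users, he showed that the uncoded scheme leaks at most $d/n$ nats without any added noise, and called this privacy free. His guarantee for general distributions uses conditional mutual information, in the spirit of \cite{cuff}, and is paid for with Gaussian noise. Elkordy et al.\ \cite{elkordy} obtained $O(d/n)$ bounds for secure aggregation from entropic central limit theorems. They assume independence after whitening or uniform log-concavity, and their constants depend on the distribution.

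The coordinates of a real record, such as a list of symptoms or purchases, are rarely independent. The error of the uncoded scheme depends only on the marginals, so it is unaffected. Its privacy proof, however, treats the coordinates separately. This leaves open whether some scheme, possibly a much more elaborate one, offers free privacy for all distributions. The converses we know do not answer the question. Fisher information bounds \cite{barnes}, fingerprinting arguments \cite{bun} and recent data processing arguments \cite{notso} give lower bounds for Bernoulli means through product distributions, and on those the leakage $d/n$ is achievable.

In this work we allow every distribution on $\{0,1\}^d$. Our main result is a lower bound on the worst-case leakage of any scheme whose worst-case error over this model is within a factor $1+\gamma$ of the exact minimax value:
\[
\frac{d}{2n}\bigl(\Lambda-O(\log\Lambda)\bigr),\qquad
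\Lambda=\log\Bigl(3+\frac{\min\{n,d\}}{1+\gamma n}\Bigr).
\]
It holds for all $n$, $d$ and $\gamma\ge0$, with no restriction on the encoders, the bandwidth or the power, and it is informative when $\Lambda$ is large. We also prove a matching upper bound for the uncoded scheme, at every accuracy which its power allows. As $\Lambda\to\infty$, that scheme thus loses a factor $\Lambda/2$ against the guarantee $d/n$, and no other scheme does better to first order. At a fixed signal-to-noise ratio, privacy at the level $O(d/n)$ is asymptotically free exactly when $d=o(n)$.

The converse rests on a prior with two properties. The minimax estimator of Hodges and Lehmann \cite{hodges} is almost Bayes for it, so every nearly minimax scheme must reveal the sum of the samples accurately. At the same time, many users draw their samples from a random codebook, and these samples can be decoded from the sum. The decoding step uses the counting idea familiar from coin weighing \cite{erdos}, reconstruction attacks \cite{dinur} and random access with a common codebook \cite{polyanskiy}. The new step is to obtain both properties from one prior. For the upper bound we follow \cite{elkordy} in using an entropic central limit theorem, which we prove by the exchangeable pair method of Bonis \cite{bonis}.

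Section II describes the model. Section III proves the converse, and Section IV gives the matching upper bound and compares the correlated model with the product model. Section V concludes. Three lemmas are proved in the appendices.

\section{Problem Formulation}
Logarithms are natural, $\log^+x=\max\{\log x,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the all-ones vector.

\begin{definition}
In the \emph{correlated Bernoulli model}, the users hold i.i.d.\ samples $U_1,\dots,U_n$ from an arbitrary unknown distribution $\mu$ on $\{0,1\}^d$. The parameter to be estimated is $\theta=\E_\mu[U_1]$.
\end{definition}

Different users remain independent. Only the coordinates within a sample may be dependent.

In an over-the-air scheme with $s$ channel uses, user $i$ encodes $U_i$ as $X_i\in\mathbb{R}^s$ with $\E_\mu\|X_i\|^2\le sP$. The processor observes $\sum_iX_i$ plus $\mathcal N(0,\sigma_0^2I_s)$ noise. Our converse covers a larger class.

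\begin{definition}
A \emph{scheme} consists of a Markov kernel from $(U_1,\dots,U_n)$ to an observation $Y$ and an estimator $\hat\theta(Y)$, neither of which depends on $\mu$. Its \emph{error} and \emph{leakage} are
\begin{equation}
R=\sup_\mu\E_\mu\|\hat\theta-\theta\|^2,\qquad
\mathcal I=\sup_\mu\max_{1\le i\le n}I_\mu(Y;U_i),
\end{equation}
where both suprema range over the correlated Bernoulli model.
\end{definition}

This class contains all over-the-air schemes, including those with feedback or shared keys. It also contains a trusted curator who sees every sample and publishes only an estimate. As in \cite{zhan}, the mutual information is computed under the true distribution.

Let $S=\sum_iU_i$ and $\bar n=n+\sqrt n$, and consider the estimator $\theta^\circ=(S+\frac{\sqrt n}{2}\one)/\bar n$. Its mean squared error in coordinate $j$ is $[n\theta_j(1-\theta_j)+n(\frac12-\theta_j)^2]/\bar n^2=n/(4\bar n^2)$. Hence
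\begin{equation}\label{eq:R0}
\E_\mu\|\theta^\circ-\theta\|^2=R_0\triangleq\frac{nd}{4\bar n^2}=\frac{d}{4(\sqrt n+1)^2}\quad\text{for every }\mu .
\end{equation}
It is also the Bayes estimator for product distributions with independent $\mathrm{Beta}(\frac{\sqrt n}{2},\frac{\sqrt n}{2})$ means \cite{hodges}. Thus $R_0$ is the smallest error of any scheme. We will consider schemes with $R\le(1+\gamma)R_0$, and we write
\begin{equation}
\Lambda=\log\Bigl(3+\frac{\min\{n,d\}}{1+\gamma n}\Bigr).
\end{equation}
Notice that $\log\Lambda\ge\log\log3>0$.

\begin{definition}\label{def:uncoded}
For $\gamma\ge\sigma_0^2/(nP)$, the \emph{$\gamma$-uncoded scheme} has $s=d$, uses the power $P'=\sigma_0^2/(n\gamma)\le P$, and sets
\[
X_i=\sqrt{P'}\,(2U_i-\one),\qquad \hat\theta(Y)=\tfrac12\one+\frac{Y}{2\bar n\sqrt{P'}}.
\]
\end{definition}

At full power this is the scheme of \cite{lee} and \cite[Lemma 2]{zhan} for $\sigma_0^2\le n^{3/2}P$. Its output is an invertible affine function of $S+\tau Z$, where $Z\sim\mathcal N(0,I_d)$ and $\tau^2=\gamma n/4$. Its error is therefore $R_0+d\tau^2/\bar n^2=(1+\gamma)R_0$.

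\section{Arbitrary Schemes: The Price of Mutual Information Privacy}
In this section we first bound the leakage of an arbitrary scheme in terms of its error. We then restate the result as a minimax lower bound under a privacy constraint.

\subsection{Leakage of Nearly Minimax Schemes}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $n,d\ge1$ and $\gamma\ge0$, every scheme for the correlated Bernoulli model with $R\le(1+\gamma)R_0$ satisfies
\begin{equation}
\mathcal I\ \ge\ \sup_\mu\frac1n\sum_{i=1}^nI_\mu(Y;U_i)\ \ge\ \frac{d}{2n}\bigl(\Lambda-C\log\Lambda\bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By enlarging $C$, we may assume that $\Lambda$ exceeds any fixed absolute constant. We do so here and in Appendices A and B. In these places we also subtract $\frac12\one$ from all samples, means and estimates, so that $U_i\in\{\pm\frac12\}^d$ and $\theta^\circ=S/\bar n$.

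(1) \emph{Parameters.} Set
\begin{gather*}
v=1+\gamma n,\qquad k=\lfloor\min\{n,d\}/4\rfloor,\qquad \eta=1/\Lambda,\qquad A=\Lambda^3,\\
\alpha=\frac{k}{\sqrt n}+A,\qquad \alpha_0=\frac{n-k}{\sqrt n},\qquad
L=\frac{d}{2k}(\Lambda-10\log\Lambda),\qquad M=\lceil ke^L\rceil .
\end{gather*}
We have $\min\{n,d\}=(e^\Lambda-3)v$, $v\ge1$ and $d/(2k)\ge2$. For large $\Lambda$ it follows that
\begin{equation}\label{eq:params}
\frac{e^\Lambda}{5}\le\frac kv\le e^\Lambda,\qquad L\ge\Lambda,\qquad \frac{k^2}{M}\le v,\qquad A\le k,\qquad \alpha\le2k\le M .
\end{equation}

(2) \emph{The prior.} Draw independently
\[
p\sim\mathrm{Beta}\Bigl(\alpha,\frac{\alpha(n-k)}{k}\Bigr),\qquad
q_0+\tfrac12\sim\mathrm{Beta}\Bigl(\frac{\alpha_0}{2},\frac{\alpha_0}{2}\Bigr),\qquad
q_j+\tfrac12\sim\mathrm{Beta}\Bigl(\frac\alpha2,\frac\alpha2\Bigr)\quad(1\le j\le d).
\]
Given $q=(q_1,\dots,q_d)$, draw independent codewords $c_1,\dots,c_M\in\{\pm\frac12\}^d$, each with independent coordinates and mean $q$. Let $c_\pm=\pm\frac12\one$, and let $\omega$ denote all of these draws. Given $\omega$, the users receive i.i.d.\ labels $W_i$ with
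\[
\Prob_\omega(W_i=m)=\frac pM\quad(1\le m\le M),\qquad
\Prob_\omega(W_i=\pm)=(1-p)\bigl(\tfrac12\pm q_0\bigr),
\]
and hold the samples $U_i=c_{W_i}$. This defines a distribution $\mu_\omega$ in the model, with mean
\begin{equation}\label{eq:theta}
\theta=(1-p)q_0\one+\frac pM\sum_{m=1}^Mc_m .
\end{equation}
About $k$ users hold random codewords. The others move $S$ only along $\one$, so they provide almost no cover.

Let $N_m$ and $N_\pm$ count the users with each label, and put
\[
D=\{1\le m\le M:N_m>0\},\qquad K=\sum_{m=1}^MN_m,\qquad Q=\sum_{m=1}^MN_m(N_m-1).
\]
The labels are independent of $(q,c_1,\dots,c_M)$. Since $\E p=k/n$ and $\Var p\le k^2/(\alpha n^2)$, we have
\begin{equation}\label{eq:moments}
\E p^2\le\frac{2k^2}{n^2},\qquad \E K=k,\qquad
\Var K\le k+\frac{k^2}{\alpha}\le\frac{2k^2}{A},\qquad
\E Q\le\frac{n^2\E p^2}{M}\le\frac{2k^2}{M}.
\end{equation}

(3) \emph{The scheme reveals the sum.} Let $\mathcal G$ be generated by all labels and samples, and let $\bar\theta=\E[\theta\mid\mathcal G]$. The following lemma says that $\theta^\circ$ is almost Bayes, even when the labels are known.

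\begin{lemma}\label{lem:bayes}
Under the above prior, $\bar n^2\,\E\|\theta^\circ-\bar\theta\|^2\le d\,(3A^2+10k^2/M)$.
\end{lemma}

Given $\mathcal G$, the estimate $\hat\theta$ is independent of $\theta$. Therefore
\[
\E\|\hat\theta-\theta\|^2=\E\|\hat\theta-\bar\theta\|^2+\E\|\bar\theta-\theta\|^2,
\]
and the same identity holds for $\theta^\circ$. Subtracting the two identities and using \eqref{eq:R0} gives
\[
\E\|\hat\theta-\bar\theta\|^2\le\gamma R_0+\E\|\theta^\circ-\bar\theta\|^2 .
\]
Let $\hat S=\bar n\hat\theta$. By Lemma~\ref{lem:bayes} and \eqref{eq:params},
\begin{equation}\label{eq:close}
\E\|\hat S-S\|^2\le2\gamma\bar n^2R_0+4\bar n^2\E\|\theta^\circ-\bar\theta\|^2
\le d\Bigl(\frac{\gamma n}{2}+12A^2+40v\Bigr)\le13\Lambda^6vd .
\end{equation}

(4) \emph{The sum reveals the codewords.} Let $k_1=\lfloor(1+\eta)k\rfloor$ and $r^2=52\Lambda^7v$. A \emph{candidate} is a pair $(z,x)$ with $z\in\frac12\mathbb Z$, $|z|\le n/2$, $x\in\mathbb Z_{\ge0}^M$ and $\sum_mx_m\le k_1$. Write
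\[
S(z,x)=z\one+\sum_{m=1}^Mx_mc_m .
\]
The true sum is $S=S(z_0,N)$, where $z_0=(N_+-N_-)/2$ and $N=(N_1,\dots,N_M)$. Call a candidate \emph{confusing} if $\|S(z,x)-S\|\le r\sqrt d$ and $x$ differs from $N$ in at least $\eta k$ entries.

\begin{lemma}\label{lem:decode}
The probability that $K\le k_1$ and a confusing candidate exists is at most $\eta$.
\end{lemma}

Consider a decoder who knows $\omega$. It picks a candidate minimizing $\|\hat S-S(z,x)\|$, with a fixed rule for ties, and outputs the support $\hat D$ of $x$. We always have $|\hat D|\le k_1$. By \eqref{eq:moments}, \eqref{eq:close} and the inequalities of Chebyshev and Markov,
\[
\Prob(|K-k|>\eta k)\le2\eta,\qquad
\Prob(Q>\eta k)\le2\Lambda e^{-\Lambda}\le\eta,\qquad
\Prob\bigl(\|\hat S-S\|>\tfrac12r\sqrt d\bigr)\le\eta .
\]
With probability at least $1-5\eta$, none of these three events occurs and there is no confusing candidate. In that case $(z_0,N)$ is a candidate, so the chosen one satisfies $\|S(z,x)-S\|\le2\|\hat S-S\|\le r\sqrt d$. It must then differ from $N$ in fewer than $\eta k$ entries. Since $|D|\ge K-Q$, we get $|D\cap\hat D|\ge(1-3\eta)k$. Consequently
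\begin{equation}\label{eq:hits}
\sum_{i=1}^n\Prob(W_i\in\hat D)\ge\E|D\cap\hat D|\ge(1-8\eta)k .
\end{equation}

(5) \emph{From decoding to leakage.} Fix $\omega$, so that $\hat D$ is a function of $Y$. A copy of $W_i$ which is independent of $Y$ lies in $\hat D$ with probability at most $pk_1/M\le2pe^{-L}$. We apply the Donsker--Varadhan inequality to $L$ times the indicator of $\{W_i\in\hat D\}$. Together with the Markov chain $W_i\to U_i\to Y$, it gives
\[
I_{\mu_\omega}(Y;U_i)\ge I_\omega(Y;W_i)\ge L\,\Prob_\omega(W_i\in\hat D)-\log(1+2p).
\]
Now sum over $i$ and average over $\omega$. By \eqref{eq:hits} and $2k\le d/2$,
\[
\E\sum_{i=1}^nI_{\mu_\omega}(Y;U_i)\ge(1-8\eta)kL-2k\ge\frac d2\bigl(\Lambda-10\log\Lambda-9\bigr).
\]
The supremum over $\mu$ is at least this average, which proves the theorem.
\end{IEEEproof}

\begin{remark}
The proof describes an attack, although not an efficient one. Under the prior, as $\Lambda\to\infty$, an observer who knows $\omega$ and sees only $\hat\theta$ lists at most $(1+o(1))k$ codewords. With probability $1-o(1)$, at least $(1-o(1))k$ of them are complete records of users.
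\end{remark}

\subsection{Minimax Error under a Privacy Constraint}
\begin{corollary}\label{cor:risk}
There is an absolute constant $C'$ such that every scheme for the correlated Bernoulli model with $\mathcal I\le\epsilon$ satisfies
\begin{equation}
R\ge R_0\Bigl(1-\frac1n+\min\Bigl\{1,\frac dn\Bigr\}\frac{e^{-b}}{(2+b)^{C'}}\Bigr),\qquad b=\frac{2n\epsilon}{d}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Assume $R<\infty$ and take $\gamma=R/R_0-1\ge0$. Theorem~\ref{thm:lower} gives $\Lambda\le b+C\log\Lambda$. This implies $\Lambda\le2b+O(1)$, and hence $\Lambda\le b+C'\log(2+b)$. Therefore $\min\{n,d\}/(1+\gamma n)\le e^b(2+b)^{C'}$, which rearranges to the claim.
\end{IEEEproof}

For example, let $\epsilon=d/n$ and let $\min\{n,d\}$ be large. In the product model this budget costs nothing. In the correlated model it adds at least a constant multiple of $d\min\{n,d\}/n^2$ to the error.

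\section{Uncoded Transmission: First-Order Optimal Privacy}
Theorem~\ref{thm:lower} allows a curator to inspect the data and adapt to the dependence it finds. We now show that, as $\Lambda\to\infty$, this freedom gives no first-order advantage in the worst case over the uncoded scheme.

\subsection{Mutual Information Bounds for Arbitrary Distributions}
The sum capacity of the MAC gives the right bound when $n\le d$. When $n>d$ we also need to use the fact that a sum of many bounded vectors is nearly Gaussian at scales above their diameter.

\begin{theorem}\label{thm:upper}
Let $n,d\ge1$ and $\gamma\ge0$, and let $Y=S+\tau Z$ with $\tau^2=\gamma n/4$. For every distribution $\mu$ on $\{0,1\}^d$ and every $i$,
\begin{equation}\label{eq:up1}
I_\mu(Y;U_i)\le\frac{d}{2n}\bigl(\Lambda+9+2\log(\Lambda+9)\bigr).
\end{equation}
If in addition $n\ge2$ and $\gamma n\ge4d$, then
\begin{equation}\label{eq:up2}
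I_\mu(Y;U_i)\le\frac{d}{2n}\Bigl(1+12\sqrt{\frac{d}{\gamma n}}+\frac3n\Bigr).
\end{equation}
In particular, these bounds apply to the $\gamma$-uncoded scheme when $\gamma\ge\sigma_0^2/(nP)$.
\end{theorem}

\begin{IEEEproof}
Let $S_j=U_1+\dots+U_j$ and $F_\tau(j)=I(S_j;S_j+\tau Z)$, so that $F_0(j)=H(S_j)$. By the chain rule, $F_\tau(j)-F_\tau(j-1)=I(U_1;S_j+\tau Z)$. By data processing these increments do not increase with $j$, an observation which goes back to \cite{kv}. Hence
\begin{equation}\label{eq:chord}
I_\mu(Y;U_i)\le\frac{F_\tau(n)-F_\tau(j)}{n-j},\qquad 0\le j<n .
\end{equation}
Let $V$ be the covariance of $U_1$, let $t=\max\{\tau,1\}$, and put $G(j)=\frac12\log\det(I_d+jV/t^2)$. Since $\tr V\le d/4$,
\begin{equation}\label{eq:G}
G(n)\le\frac d2\log\Bigl(1+\frac{n}{4t^2}\Bigr),\qquad G(n)-G(j)\le\frac d2\log\frac nj\quad(1\le j\le n).
\end{equation}
If $\tau\ge1$, the Gaussian maximum entropy bound gives $F_\tau(n)\le G(n)$. If $\tau<1$, we apply that bound to $S_n$ plus an independent uniform vector on the unit cube, and obtain $F_\tau(n)\le H(S_n)\le\frac12\log\det(2\pi e(nV+I_d/12))$. In both cases
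\begin{equation}\label{eq:Fup}
F_\tau(n)\le G(n)+\tfrac32d .
\end{equation}
The next lemma supplies a lower bound on $F_\tau(j)$.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_j$ be independent random vectors in $\mathbb R^d$, each supported on a set of diameter at most $\beta\le1$. Let $\xi$ be their sum, with covariance $\Sigma$, and let $Z\sim\mathcal N(0,I_d)$ be independent of them. Then
\[
I(\xi;\xi+Z)\ge\tfrac12\log\det(I_d+\Sigma)-d\beta^2 .
\]
\end{lemma}

Let $t_1=\max\{t,\sqrt d\}$. Data processing and Lemma~\ref{lem:clt}, applied to the vectors $U_i/t_1$, give
\begin{equation}\label{eq:Flow}
F_\tau(j)\ge F_{t_1}(j)\ge\frac12\log\det\Bigl(I_d+\frac{jV}{t_1^2}\Bigr)-d
\ge G(j)-\frac d2\Bigl(2+\log^+\frac{d}{t^2}\Bigr).
\end{equation}
Write $\iota=\frac{2n}{d}I_\mu(Y;U_i)$ and $y=7+\log^+(d/t^2)$. Using \eqref{eq:chord}--\eqref{eq:Flow} with $j=0$ and with $1\le j<n$, we find
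\begin{equation}\label{eq:two}
\iota\le\log\Bigl(1+\frac{n}{4t^2}\Bigr)+3,\qquad
\iota\le\frac{\log(n/j)+y-2}{1-j/n}.
\end{equation}
Notice that $t^2\ge(1+\gamma n)/5$. We consider two cases.

(1) $n\le d$: the first bound in \eqref{eq:two} gives $\iota\le\Lambda+4$.

(2) $n>d$: here $y\le\Lambda+9$. If $n\le y$, the first bound gives $\iota\le\log(1+y/4)+3\le y$. If $n>y$, take $j=\lceil n/y\rceil\le2n/y$ in the second bound. This gives $\iota\le y+\frac{\log y}{1-2/y}\le y+2\log y$.

This proves \eqref{eq:up1}. For \eqref{eq:up2} we have $t=\tau$ and $\beta\triangleq\sqrt d/\tau=2\sqrt{d/(\gamma n)}\le1$. Thus $F_\tau(n)\le G(n)$, and Lemma~\ref{lem:clt} gives $F_\tau(j)\ge G(j)-d\beta^2$. Take $j=n-g$ with $g=\lceil\beta n/2\rceil$, so that $j\ge\lfloor n/2\rfloor\ge n/3$. Then
\[
\iota\le\frac ng\Bigl(\log\frac nj+2\beta^2\Bigr)\le\frac nj+4\beta\le1+\frac{3g}{n}+4\beta\le1+6\beta+\frac3n ,
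\]
which is \eqref{eq:up2}.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:clt} is an entropic relative of known Wasserstein bounds. The bound of Eldan, Mikulincer and Zhai \cite[Theorem 1]{emz} allows any covariance but contains a factor $\sqrt{\log n}$. We cannot afford this factor, because $\Lambda$ may stay bounded as $n$ grows. Bonis \cite[Theorem 1]{bonis} removes it for identity covariance. Appendix C uses his exchangeable pair identity along a heat flow adapted to $\Sigma$.
\end{remark}

\subsection{Optimal Leakage: Correlated Versus Product Models}
We now combine the two theorems. In both corollaries, $P$ and $\sigma_0^2$ are fixed and positive, and the model is the correlated Bernoulli model.

\begin{corollary}\label{cor:sharp}
Suppose that $\gamma\ge\sigma_0^2/(nP)$ and $\Lambda\to\infty$. The infimum of the leakage over all schemes with $R\le(1+\gamma)R_0$ is $(1+o(1))\frac{d}{2n}\Lambda$, and the $\gamma$-uncoded scheme achieves it to first order. In particular, as $\min\{n,d\}\to\infty$, the full-power uncoded scheme has leakage
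\[
(1+o(1))\,\frac{d}{2n}\log\min\{n,d\},
\]
and no scheme with the same or a smaller error improves the leading term.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} and \eqref{eq:up1}. At full power, $1+\gamma n=1+\sigma_0^2/P$ is constant.
\end{IEEEproof}

\begin{corollary}\label{cor:free}
Let $n\to\infty$ and $d=d(n)\ge1$. Schemes with $R=(1+o(1))R_0$ and $\mathcal I=O(d/n)$ exist if and only if $d=o(n)$. In that case an uncoded scheme achieves $R=(1+o(1))R_0$ and $\mathcal I\le(1+o(1))\frac{d}{2n}$.
\end{corollary}
\begin{IEEEproof}
If $d=o(n)$, take $\gamma=\sqrt{d/n}$. Then $\gamma\to0$, $d/(\gamma n)\to0$, and $\gamma\ge\sigma_0^2/(nP)$ for large $n$, so \eqref{eq:up2} applies. Otherwise $d/n$ is bounded away from zero along a subsequence. There, $\gamma\to0$ forces $\Lambda\to\infty$, and Theorem~\ref{thm:lower} gives $n\mathcal I/d\to\infty$.
\end{IEEEproof}

Table~\ref{tab} collects the regimes. For comparison, the robust scheme in \cite[Theorem 2 and Corollary 2]{zhan} certifies a leakage of $d/(2n\gamma)$ at error $(1+\gamma)R_0$, in the stronger conditional metric. In the unconditional metric, the optimal dependence on $\gamma$ is only logarithmic in the second and third rows of the table.

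\begin{table}[ht]
\centering
\caption{Smallest worst-case leakage at error at most $(1+\gamma)R_0$, for fixed $P/\sigma_0^2$ and $n\to\infty$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Regime & Product model \cite{zhan} & Correlated model\\
\hline
$\gamma=\sigma_0^2/(nP)$, $d\to\infty$ & $\le d/n$ & $\sim\frac{d}{2n}\log\min\{n,d\}$\\
\hline
$d\ge n$, $1/n\ll\gamma\ll1$ & $\le d/n$ & $\sim\frac{d}{2n}\log\frac1\gamma$\\
\hline
$d\le n$, $1/n\ll\gamma\ll d/n$ & $\le d/n$ & $\sim\frac{d}{2n}\log\frac{d}{\gamma n}$\\
\hline
$\gamma\gg d/n$ & $\le d/n$ & $\le(1+o(1))\frac{d}{2n}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have studied mutual information privacy when accuracy and privacy are both required for every distribution on $\{0,1\}^d$. As $\Lambda\to\infty$, the smallest leakage at error $(1+\gamma)R_0$ is $(1+o(1))\frac{d}{2n}\Lambda$. Uncoded over-the-air transmission attains it whenever the power suffices, and a trusted curator cannot improve the leading term. At a fixed signal-to-noise ratio, the free $O(d/n)$ privacy of the product model survives asymptotically exactly when $d=o(n)$. We have not optimized the absolute constants, and our bounds do not determine the optimal leakage when $\Lambda$ stays bounded.

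\begin{thebibliography}{14}
\bibitem{lee}
C.-Z. Lee, L.~P. Barnes, and A.~\"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.

\bibitem{zhan}
W.~Zhan, ``Strong privacy and utility guarantee: Over-the-air statistical estimation,'' arXiv:2010.13531, 2020.

\bibitem{cuff}
P.~Cuff and L.~Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. ACM CCS}, 2016, pp. 43--54.

\bibitem{elkordy}
A.~R. Elkordy, J.~Zhang, Y.~H. Ezzeldin, K.~Psounis, and S.~Avestimehr, ``How much privacy does federated learning with secure aggregation guarantee?'' \emph{Proc. Privacy Enhancing Technologies}, 2023, arXiv:2208.02304.

\bibitem{barnes}
L.~P. Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.

\bibitem{bun}
M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. ACM STOC}, 2014, arXiv:1311.3158.

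\bibitem{notso}
``Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities,'' arXiv:2612.46744.

\bibitem{hodges}
J.~L. Hodges and E.~L. Lehmann, ``Some problems in minimax point estimation,'' \emph{Ann. Math. Statist.}, vol.~21, pp. 182--197, 1950.

\bibitem{erdos}
P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, pp. 229--243, 1963.

\bibitem{dinur}
I.~Dinur and K.~Nissim, ``Revealing information while preserving privacy,'' in \emph{Proc. ACM PODS}, 2003, pp. 202--210.

\bibitem{polyanskiy}
Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017, pp. 2523--2527.

\bibitem{bonis}
T.~Bonis, ``Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem,'' \emph{Probab. Theory Related Fields}, 2020, arXiv:1905.13615.

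\bibitem{kv}
V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, pp. 457--490, 1983.

\bibitem{emz}
R.~Eldan, D.~Mikulincer, and A.~Zhai, ``The CLT in high dimensions: Quantitative bounds via martingale embedding,'' \emph{Ann. Probab.}, 2020, arXiv:1806.09087.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:bayes}}
The likelihood of the labels and samples factors into a function of $p$, a function of $q_0$, and a function of the codewords indexed by $D$. Hence $p$, $q_0$ and $(q,c_1,\dots,c_M)$ remain independent given $\mathcal G$. By conjugacy, the posterior means of $p$, $q_0$ and $q$ are
\[
\hat p=\frac kn\cdot\frac{K+\alpha}{k+\alpha},\qquad
\hat q_0=\frac{(N_+-N_-)/2}{n-K+\alpha_0},\qquad
\hat q=\frac{\sum_{m\in D}c_m}{|D|+\alpha}.
\]
Each codeword outside $D$ has posterior mean $\hat q$. The posterior mean of $\sum_{m=1}^Mc_m$ is therefore $(M+\alpha)\hat q$, and \eqref{eq:theta} gives
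\begin{equation}\label{eq:post}
\bar\theta=(1-\hat p)\hat q_0\one+\hat p\Bigl(1+\frac{\alpha}{M}\Bigr)\hat q .
\end{equation}
Let $\zeta=An\hat p/k$. Since $\bar nk/n=k+\alpha-A$ and $\alpha_0+\alpha=\sqrt n+A$, we have
\begin{equation}\label{eq:weights}
\bar n\hat p=K+\alpha-\zeta,\qquad \bar n(1-\hat p)=n-K+\alpha_0-(A-\zeta).
\end{equation}
The formulas for $\hat q_0$ and $\hat q$, together with $\sum_{m\in D}(N_m-1)=K-|D|$, also give
\begin{equation}\label{eq:Sdec}
S=(n-K+\alpha_0)\hat q_0\one+(K+\alpha)\hat q+\sum_{m\in D}(N_m-1)(c_m-\hat q).
\end{equation}
Combining \eqref{eq:post}--\eqref{eq:Sdec}, we obtain
\begin{equation}\label{eq:four}
\bar n(\theta^\circ-\bar\theta)=(A-\zeta)\hat q_0\one+\zeta\hat q+\sum_{m\in D}(N_m-1)(c_m-\hat q)-\frac{\alpha\bar n\hat p}{M}\hat q .
\end{equation}
We bound the second moment of coordinate $j$ of each term.

By Jensen's inequality and \eqref{eq:moments}, $\E\hat p^2\le2k^2/n^2$. Thus $\E\zeta=A$ and $\E\zeta^2\le2A^2$. Since $|\hat q_0|,|\hat q_j|\le\frac12$, the first two terms have second moments at most $A^2/4$ and $A^2/2$.

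The third term is the conditional expectation of $\sum_{m\in D}(N_m-1)(c_m-q)$ given $\mathcal G$. Given the labels and $q$, the variables $c_{mj}-q_j$ are independent and centered, with variance at most $\frac14$. The second moment is therefore at most
\[
\frac14\E\sum_{m\in D}(N_m-1)^2\le\frac14\E Q\le\frac{k^2}{2M}.
\]

In the fourth term, $\hat p$ is a function of the labels, and $\E[\hat q_j^2\mid W_1,\dots,W_n]\le\E q_j^2=\frac{1}{4(\alpha+1)}$. Using $\bar n\le2n$ and $\alpha\le M$, the second moment is at most
\[
\frac{\alpha^2}{M^2}\cdot8k^2\cdot\frac{1}{4(\alpha+1)}\le\frac{2k^2}{M}.
\]

The square of a sum of four terms is at most four times the sum of their squares. Each coordinate of \eqref{eq:four} thus has second moment at most $3A^2+10k^2/M$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:decode}}
Condition on labels with $K\le k_1$. This does not change the law of $(q,c_1,\dots,c_M)$. Fix a candidate $(z,x)$ such that $w=x-N$ has $\ell\ge\eta k$ nonzero entries. The coordinates
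\[
e_j=z-z_0+\sum_{m=1}^Mw_mc_{mj},\qquad 1\le j\le d,
\]
of $S(z,x)-S$ are i.i.d.\ and take values in a fixed translate of $\mathbb Z$.

We first bound their atoms by the usual Fourier argument. Condition on $q_j$ and let $\sigma^2=\frac14-q_j^2$. The function $\varphi(u)=\E[e^{2\pi\mathrm iu(c_{1j}+1/2)}\mid q_j]$ has period one and satisfies
\[
|\varphi(u)|=\bigl(1-4\sigma^2\sin^2\pi u\bigr)^{1/2}\le e^{-8\sigma^2u^2},\qquad |u|\le\tfrac12 .
\]
The nonzero $w_m$ are integers. Fourier inversion, H\"older's inequality and periodicity therefore give
\[
\sup_a\Prob(e_j=a\mid q_j)\le\int_0^1\prod_{m:w_m\ne0}|\varphi(w_mu)|\,du\le\int_0^1|\varphi(u)|^\ell\,du\le\frac{1}{\sigma\sqrt\ell}.
\]
A Beta integral gives $\E\sigma^{-2}=4(\alpha-1)/(\alpha-2)\le9$. Hence every atom of $e_j$ has mass at most $3/\sqrt{\eta k}$.

The sum of $e^{-a^2/r^2}$ over $a$ in a translate of $\mathbb Z$ is at most $1+\sqrt\pi r\le3r$. By \eqref{eq:params}, $r^2/(\eta k)\le260\Lambda^8e^{-\Lambda}$. Markov's inequality now yields
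\begin{equation}\label{eq:smallball}
\Prob\Bigl(\sum_{j=1}^de_j^2\le dr^2\Bigr)\le\Bigl(e\,\E\exp(-e_1^2/r^2)\Bigr)^d
\le\Bigl(\frac{9er}{\sqrt{\eta k}}\Bigr)^d
\le\exp\Bigl(-\frac d2(\Lambda-8\log\Lambda-12)\Bigr).
\end{equation}

It remains to count candidates. We have $|\sum_mw_mc_{mj}|\le k_1\le2k$, and $r\le k$ for large $\Lambda$. If $|z-z_0|>3k$, then $|e_j|>r$ for every $j$, so the candidate is not confusing. This leaves at most $13k$ values of $z$. The number of vectors $x$ is
\[
\binom{M+k_1}{k_1}\le\Bigl(\frac{e(M+k_1)}{k_1}\Bigr)^{k_1}\le e^{(L+2)k_1}.
\]
Since $\log(13k)\le4k\le d$, $2k_1\le d$ and $\eta kL\le d/2$, the logarithm of the number of relevant candidates is at most
\[
kL+\tfrac52d=\frac d2(\Lambda-10\log\Lambda+5).
\]
By \eqref{eq:smallball} and a union bound, a confusing candidate exists with conditional probability at most $\exp(\frac d2(17-2\log\Lambda))$. This is at most $\eta$ for large $\Lambda$, because $d\ge4$. Averaging over the labels proves the lemma.

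\section{Proof of Lemma~\ref{lem:clt}}
We may assume that the $\xi_i$ are centered. For $u\ge0$ define
\[
T=I_d+u\Sigma,\qquad \Gamma=\Sigma+T,\qquad Y_u=\xi+T^{1/2}Z,\qquad
\Phi(u)=\tfrac12\log\det(2\pi e\Gamma)-h(Y_u).
\]
The claim is that $\Phi(0)\le d\beta^2$. The vector $Y_u$ has covariance $\Gamma$, and $h(Y_u)\ge h(T^{1/2}Z)$. Thus $0\le\Phi(u)\le\frac d2\log(1+1/u)$, and $\Phi(u)\to0$ as $u\to\infty$.

Let $\rho=-T^{-1/2}\E[Z\mid Y_u]$, which is the gradient of the log-density of $Y_u$ evaluated at $Y_u$. De Bruijn's identity states that $\frac{d}{du}h(Y_u)=\frac12\E[\rho^{\mathsf T}\Sigma\rho]$. It applies because $\xi$ is bounded and $T\succeq I_d$. Using $\E[Y_u\rho^{\mathsf T}]=-I_d$, we get
\begin{equation}\label{eq:debruijn}
-\Phi'(u)=\tfrac12\E[\rho^{\mathsf T}\Sigma\rho]-\tfrac12\tr(\Sigma\Gamma^{-1})
=\tfrac12\E\bigl\|\Sigma^{1/2}(\rho+\Gamma^{-1}Y_u)\bigr\|^2 .
\end{equation}

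We represent the last vector as in \cite[Lemma 10]{bonis}. Let $\xi_i'$ be independent copies of the $\xi_i$, and put
\[
\Delta_i=\xi_i'-\xi_i,\qquad a_i=T^{-1/2}\Delta_i,\qquad
\lambda_i=\exp\bigl(\langle a_i,Z\rangle-\tfrac12\|a_i\|^2\bigr).
\]
Then $\|a_i\|\le\|\Delta_i\|\le\beta$ and $\sum_i\E[\Delta_i\Delta_i^{\mathsf T}]=2\Sigma$. For bounded measurable $f$, a shift of $Z$ followed by an exchange of $\xi_i$ and $\xi_i'$ gives
\[
\E[\Delta_i\lambda_if(Y_u)]=\E[\Delta_if(Y_u+\Delta_i)]=-\E[\Delta_if(Y_u)].
\]
Hence $\E[\Delta_i(\lambda_i-1)\mid Y_u]=2\E[\xi_i\mid Y_u]$. Define
\[
\Xi=\sum_i\Delta_i(\lambda_i-1)-2\Sigma T^{-1/2}Z,\qquad J=\Sigma^{1/2}\Gamma^{-1}.
\]
Since $\E[\xi\mid Y_u]=Y_u+T\rho$, we have $\E[\Xi\mid Y_u]=2\Gamma(\rho+\Gamma^{-1}Y_u)$. By \eqref{eq:debruijn} and Jensen's inequality,
\begin{equation}\label{eq:split}
-8\Phi'(u)\le\E\|J\Xi\|^2=\E\bigl\|J(\Xi-\E[\Xi\mid Z])\bigr\|^2+\E\bigl\|J\,\E[\Xi\mid Z]\bigr\|^2 .
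\end{equation}
The matrix $J$ is symmetric, and $J\Sigma J=\Sigma^2\Gamma^{-2}\preceq(1+u)^{-2}I_d$.

For the first term in \eqref{eq:split}, the vectors $\Delta_i(\lambda_i-1)$ are independent given $Z$, and $\E[(\lambda_i-1)^2\mid\Delta_i]=e^{\|a_i\|^2}-1\le2\beta^2$. The term is therefore at most
\[
2\beta^2\sum_i\E\|J\Delta_i\|^2=4\beta^2\tr(J\Sigma J)\le\frac{4d\beta^2}{(1+u)^2}.
\]

For the second term, let $g_i=\lambda_i-1-\langle a_i,Z\rangle$, so that $\E[\Xi\mid Z]=\sum_i\E[\Delta_ig_i\mid Z]$. For every unit vector $w$, the Cauchy--Schwarz inequality gives
\[
\bigl\langle w,J\,\E[\Xi\mid Z]\bigr\rangle^2\le\Bigl(\sum_i\E\langle w,J\Delta_i\rangle^2\Bigr)\sum_i\E[g_i^2\mid Z]\le2\sum_i\E[g_i^2\mid Z].
\]
Taking the supremum over $w$, the same bound holds for $\|J\,\E[\Xi\mid Z]\|^2$. Moreover,
\[
\E[g_i^2\mid\Delta_i]=e^{\|a_i\|^2}-1-\|a_i\|^2\le\|a_i\|^4=\langle\Delta_i,T^{-1}\Delta_i\rangle^2\le\beta^2\|T^{-1}\Delta_i\|^2 .
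\]
The second term is therefore at most $4\beta^2\tr(\Sigma T^{-2})$.

Finally, $\int_0^\infty\tr(\Sigma(I_d+u\Sigma)^{-2})\,du=\operatorname{rank}\Sigma\le d$. Integrating \eqref{eq:split} over $u\ge0$ gives $8\Phi(0)\le4d\beta^2+4d\beta^2$, which proves the lemma.
\end{document}
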